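\documentclass[11pt]{article}
\usepackage{amssymb,amsfonts,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bx}{\bs{x}}
\newcommand{\bb}{\bs{b}}
\newcommand{\be}{\bs{\beta}}
\newcommand{\cL}{\mathcal{L}}
\begin{document}

\title{\textbf{The worst-case sample size of Wald-type tests in logistic regression models based on the density power divergence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Basu, Ghosh, Mandal, Mart\'{\i}n and Pardo introduced robust Wald-type tests for logistic regression, indexed by a tuning parameter $\lambda$, together with a sample size formula proportional to $1/q$, where $q$ is the effect size. In this paper we determine the sample size that a given effect size really guarantees. We consider the hypothesis that all slopes vanish, in a correctly specified model with at most $k$ random covariates of arbitrary distribution. When the estimator does not exist, the statistic is evaluated along a minimizing sequence. For fixed $\lambda>0$, $k\geq2$ and target power, the worst-case sample size is of order
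\[
\left(q^{-1}\log^{2}(1/q)\right)^{1+\min(\lambda,1)}
\]
as $q\rightarrow0$, up to a factor $\log\log(1/q)$. The reciprocal of this quantity is the exact order of the worst type II error exponent. The same power of $q$ is needed with one covariate, in an example where the estimator exists with high probability. In these examples the classical Wald test needs only $O(q^{-1}\log^{2}(1/q))$ observations. The upper bound follows from a finite-sample inequality for arbitrary fixed designs and linear hypotheses. It also shows that another bounded loss reduces the polynomial excess over $1/q$ to a polylogarithmic one.
\end{abstract}

\section{Introduction\label{sec1}}

Consider binary responses $Y_{1},\ldots,Y_{n}$ which, given the covariate vectors $\bx_{i}=(1,x_{i1},\ldots,x_{ik})^{T}$, are independent with
\[
\Pr(Y_{i}=1)=\pi(\bx_{i}^{T}\be),\qquad\pi(s)=\frac{e^{s}}{1+e^{s}},\qquad\be=(\beta_{0},\ldots,\beta_{k})^{T}.
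\]
Except in Section \ref{sec41}, the $\bx_{i}$ are a random sample from a distribution $H$, and we call $(H,\be)$ a model. For a linear hypothesis with $r$ restrictions,
\begin{equation}
H_{0}:\bs{M}^{T}\be=\bs{m},\label{lin}
\end{equation}
Basu et al.\ (2017) proposed a family of Wald-type statistics $W_{n}$ built on the minimum density power divergence estimator (MDPDE) of Basu et al.\ (1998). The test rejects when $W_{n}>\chi_{r,\alpha}^{2}$, and the tuning parameter $\lambda=0$ gives the classical Wald test. We are mainly concerned with the case
\begin{equation}
H_{0}:\beta_{1}=\cdots=\beta_{k}=0.\label{glob}
\end{equation}

Let $\bs{\Sigma}_{\lambda}$ be the asymptotic covariance matrix of the MDPDE, and define the effect size
\begin{equation}
q_{\lambda}=(\bs{M}^{T}\be-\bs{m})^{T}\left(\bs{M}^{T}\bs{\Sigma}_{\lambda}(\be)\bs{M}\right)^{-1}(\bs{M}^{T}\be-\bs{m}).\label{q}
\end{equation}
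Theorem 8 and Remark 9 in the arXiv version of Basu et al.\ (2017) give an approximation to the power and a formula for the sample size. With the covariance matrix evaluated at the true parameter, the approximation reads
\begin{equation}
1-\Phi\left(\frac{\chi_{r,\alpha}^{2}-nq_{\lambda}}{2\sqrt{nq_{\lambda}}}\right),\label{appr}
\end{equation}
and the recommended sample size is a constant multiple of $1/q_{\lambda}$. The model enters through one number only. We ask how far such a formula can be turned into a guarantee: how many observations ensure power $1-\delta$ in every model with $q_{\lambda}\geq q$?

For the maximum likelihood estimator, sample size formulas of this kind have a long history; see Whittemore (1981), Demidenko (2007) and Yuan et al.\ (2026). Hauck and Donner (1977) and V\ae th (1985) showed that the classical Wald statistic can be small when the fitted probabilities are extreme. The MDPDE belongs to the class of Bianco and Yohai (1996). Croux and Haesbroeck (2003) observed that estimators in this class may fail to exist even when the data are not separated, and proposed slowly decreasing weights as a remedy. For $\lambda=1$ the MDPDE is least squares, which Foster and Krishnamurthy (2021) showed to be inferior to the likelihood for decision problems with small probabilities. The finite-sample analyses of Mei et al.\ (2018), Ostrovskii and Bach (2021) and Chardon et al.\ (2024) impose conditions on the covariates. Chardon et al.\ (2026) allow arbitrary designs, but treat the likelihood ratio. We know of no earlier bounds on the worst-case sample size of the tests with $\lambda>0$.

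Throughout the paper we write
\[
\gamma=\min(\lambda,1),\qquad D(q)=\left(\frac{q}{\log^{2}(1/q)}\right)^{1+\gamma}.
\]
Our main result, Theorem \ref{main}, concerns (\ref{glob}) with fixed $\lambda>0$ and at most $k$ covariates, $k\geq2$. For $\delta\leq1/2$ and small $q$, the required sample size lies between
\[
c\,\frac{\log(1/\delta)}{D(q)}\qquad\text{and}\qquad C\,\frac{\log(1/\delta)+\log\log(1/q)}{D(q)}.
\]
Up to logarithms, $q^{-1}$ must therefore be replaced by $q^{-3/2}$ when $\lambda=0.5$ and by $q^{-2}$ when $\lambda=1$. No contamination is involved. The reason is that a large group with event probability $p$ carries information of order $np$, whereas ignoring all its events raises the divergence criterion by only about $np^{1+\gamma}$. A few ordinary observations elsewhere can outweigh that amount without affecting $q_{\lambda}$.

Section \ref{sec2} describes the estimator and the statistic, including the convention used when the minimum is not attained. Section \ref{sec3} contains the lower bounds, Section \ref{sec4} the upper bounds, and Section \ref{sec5} some concluding remarks.

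\section{Minimum density power divergence estimator and the Wald-type statistic\label{sec2}}

The letters $c$ and $C$ denote positive constants which may change from line to line. Unless stated otherwise they depend only on $\lambda$, and $a\asymp b$ means $cb\leq a\leq Cb$. Define the following functions of the logit:
\[
v=\pi(1-\pi),\qquad w=\pi^{\lambda}(1-\pi)+\pi(1-\pi)^{\lambda},\qquad h=wv.
\]
They are even, and their logarithms are Lipschitz. For $\lambda>0$ the density power divergence is an increasing affine function of
\begin{equation}
\cL_{n}(\bb)=\sum_{i=1}^{n}\left\{F(\bx_{i}^{T}\bb)-Y_{i}G(\bx_{i}^{T}\bb)\right\},\qquad F(t)=\int_{-\infty}^{t}w\pi,\quad G(t)=\int_{-\infty}^{t}w,\label{loss}
\end{equation}
as is seen by comparing gradients. For $\lambda=0$ we have $w=1$, and $\cL_{n}$ denotes the negative log-likelihood. The MDPDE minimizes $\cL_{n}$. Its asymptotic covariance matrix is $\bs{\Sigma}_{\lambda}=\bs{J}^{-1}\bs{K}\bs{J}^{-1}$, where
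\[
\bs{J}(\bb)=E\left[h(\bx^{T}\bb)\bx\bx^{T}\right],\qquad\bs{K}(\bb)=E\left[(w^{2}v)(\bx^{T}\bb)\bx\bx^{T}\right].
\]
We consider only models in which $\bs{J}(\be)$ is finite and nonsingular, so that (\ref{q}) is defined. As $H$ is unknown, the statistic uses the corresponding sample averages $\widehat{\bs{J}}(\bb)$ and $\widehat{\bs{K}}(\bb)$. Let $\Theta_{0}$ be the null set of (\ref{lin}) and put
\[
W_{n}(\bb)=n\min_{\bb^{0}\in\Theta_{0}}(\bb-\bb^{0})^{T}\widehat{\bs{J}}(\bb)\widehat{\bs{K}}(\bb)^{+}\widehat{\bs{J}}(\bb)(\bb-\bb^{0}),
\]
where $^{+}$ denotes the Moore--Penrose inverse. For a design matrix of full rank this is $n$ times the sample version of (\ref{q}), which is the usual Wald-type statistic.

A sufficiently rare indicator covariate can prevent the existence of the estimator at any given sample size, even for $\lambda=0$. We therefore use the following convention.

\begin{definition}
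\label{def}The statistic $W_{n}$ is the limit, in $[0,\infty]$, of $W_{n}(\bb)$ along a minimizing sequence of $\cL_{n}$. In particular, it may be $W_{n}(\bb)$ at a minimizer. For the hypothesis (\ref{glob}), let $e_{n}(q)$ be the supremum of the type II error probability over all models with at most $k$ covariates and effect size at least $q$. The worst-case sample size $\overline{n}(q,\delta)$ is the least integer such that $e_{n}(q)\leq\delta$ for all $n\geq\overline{n}(q,\delta)$.
\end{definition}

All our results hold for every measurable choice of the minimizing sequence.

\begin{lemma}
\label{wald}Write $t_{i}=\bx_{i}^{T}\bb$. Then
\begin{equation}
\frac{1}{\sup w}\min_{\bb^{0}\in\Theta_{0}}\sum_{i}h(t_{i})(t_{i}-\bx_{i}^{T}\bb^{0})^{2}\leq W_{n}(\bb)\leq\min_{\bb^{0}\in\Theta_{0}}\sum_{i}v(t_{i})(t_{i}-\bx_{i}^{T}\bb^{0})^{2}.\label{sand}
\end{equation}
For the hypothesis (\ref{glob}) and a design matrix of full rank,
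\begin{equation}
W_{n}(\bb)=\max_{f}\frac{\left(\sum_{i}h(t_{i})f(\bx_{i})t_{i}\right)^{2}}{\sum_{i}(w^{2}v)(t_{i})f(\bx_{i})^{2}},\label{var}
\end{equation}
where $f$ ranges over the nonzero affine functions of the covariates with $\sum_{i}h(t_{i})f(\bx_{i})=0$. The same statements hold for $q_{\lambda}$, with $\bb=\be$ and expectations in place of sums.
\end{lemma}

\begin{proof}
Put $\Delta_{i}=\bx_{i}^{T}(\bb-\bb^{0})$. The matrices $\widehat{\bs{J}}$ and $\widehat{\bs{K}}$ have the same range, so the quadratic form defining $W_{n}(\bb)$, including the factor $n$, equals
\[
\max_{\bs{u}}\sum_{i}\left\{2h(t_{i})\Delta_{i}\,\bx_{i}^{T}\bs{u}-(w^{2}v)(t_{i})(\bx_{i}^{T}\bs{u})^{2}\right\}.
\]
Each term is at most $v(t_{i})\Delta_{i}^{2}$, and the choice $\bs{u}=(\bb-\bb^{0})/\sup w$ gives the lower bound. Under (\ref{glob}), $W_{n}(\bb)$ is the maximum of $n(\bs{a}^{T}\bb)^{2}/(\bs{a}^{T}\widehat{\bs{J}}^{-1}\widehat{\bs{K}}\widehat{\bs{J}}^{-1}\bs{a})$ over the nonzero $\bs{a}$ whose intercept coordinate vanishes. Substituting $\bs{a}=\widehat{\bs{J}}\bs{u}$ and $f(\bx)=\bx^{T}\bs{u}$ gives (\ref{var}). The argument for $q_{\lambda}$ is identical.
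\end{proof}

We record some elementary facts about the loss. Let $\tau(x)=\min(x^{2},1)$ and
\[
g(s,t)=\int_{s}^{t}w(y)\,dy,\qquad d(s,t)=\int_{s}^{t}w(y)\{\pi(y)-\pi(s)\}\,dy.
\]
Changing the fitted logit of an observation $Y$ from $s$ to $t$ changes its loss by $d(s,t)-(Y-\pi(s))g(s,t)$. Since $\log v$ is $1$-Lipschitz,
\begin{equation}
v(s)(1-e^{-|y-s|})\leq|\pi(y)-\pi(s)|\leq v(s)(e^{|y-s|}-1).\label{pi}
\end{equation}
Restricting the integral defining $d$ to $|y-s|\leq1$, we obtain
\begin{equation}
d(s,t)\geq c\,h(s)\tau(t-s).\label{d}
\end{equation}
For $\lambda>0$ we also have
\begin{equation}
w(t)\asymp e^{-\gamma|t|},\qquad F\asymp\pi^{1+\gamma},\qquad G\asymp\pi^{\gamma}.\label{ord}
\end{equation}
By a cell we mean the observations at one support point of $H$. A cell with $N$ observations, $S$ events and fitted logit $t$ contributes $NF(t)-SG(t)$ to $\cL_{n}$. By (\ref{ord}) this is negative only if $\pi(t)\leq CS/N$, and hence
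\begin{equation}
NF(t)-SG(t)\geq-C\,S\min(e^{t},S/N)^{\gamma}.\label{cell}
\end{equation}

\section{Lower bounds for the sample size\label{sec3}}

In this section the hypothesis is (\ref{glob}), $L$ is a large parameter, $p=e^{-L}$, and $o(1)$ refers to $L\rightarrow\infty$. We first give the benchmark provided by the classical test. In the rest of the section $\lambda>0$.

\begin{lemma}
\label{mle}Let $k\leq2$ and let $H$ have at most $I_{0}$ support points. Suppose that two of them have mass at least $1/5$ and true logits in $[-L-1,L+1]$ that differ by at least $L$. For $L$ large enough, depending on $\alpha$, the classical Wald test rejects with probability at least $1-CI_{0}/(np)$.
\end{lemma}

\begin{proof}
We may assume that $np/I_{0}$ is large. Let $N_{j}$, $\overline{p}_{j}$, $\pi_{j}$ and $\widehat{\pi}_{j}$ be the size, observed frequency, true probability and fitted probability of cell $j$. Far enough along a minimizing sequence,
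\[
\sum_{j}N_{j}\,\mathrm{KL}(\overline{p}_{j},\widehat{\pi}_{j})\leq1+\sum_{j}N_{j}\,\mathrm{KL}(\overline{p}_{j},\pi_{j}).
\]
The Kullback--Leibler divergence is at most the chi-square divergence, so the right side has expectation at most $1+I_{0}$. Apply the inequalities of Chebyshev and Markov, and (\ref{d}) with $w=1$. With the stated probability, each of the two distinguished cells has at least $n/6$ observations, an observed logit within $1$ of the true one, and a fitted logit within $1$ of the observed one. Then (\ref{sand}) gives $W_{n}\geq cnp(L-4)^{2}$.
\end{proof}

\subsection{A family of models with two covariates\label{sec31}}

Take $\be=(0,-1,-1)^{T}$. Given $L=t_{0}>t_{1}>\cdots>t_{I}\geq1$ and masses $\mu_{1},\ldots,\mu_{I}$ with sum at most $1/4$, let $H$ be as follows.
\[
\begin{array}{lccc}
\text{cell} & (x_{1},x_{2}) & \text{true logit} & \text{mass}\\ \hline
O & (0,0) & 0 & \frac12-\mu_{1}-\cdots-\mu_{I}\\
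U & (0,L^{2}) & -L^{2} & \frac14\\
A_{0} & (L,1) & -L-1 & \mu_{0}=\frac14\\
A_{j},\ 1\leq j\leq I & (t_{j},0) & -t_{j} & \mu_{j}
\end{array}
\]
The effect size comes from the contrast between $O$ and $A_{0}$. A cell $A_{j}$ without events pulls the first slope towards $-\infty$. The cell $U$ prevents the second slope from compensating for this in $A_{0}$.

\begin{lemma}
\label{eff}Uniformly in $I$, the $t_{j}$ and the $\mu_{j}$, we have $q_{\lambda}\geq(1-o(1))\,v(L+1)L^{2}/4$.
\end{lemma}

\begin{proof}
Let $s=\bx^{T}\be$, and let $h_{0},w_{0},v_{0}$ be the values of $h,w,v$ at $L+1$. Use $f=x_{2}-\overline{x}$ in (\ref{var}), where $\overline{x}=E[h(s)x_{2}]/E[h(s)]=O(h_{0})$. The terms involving $x_{2}=L^{2}$ are negligible by (\ref{ord}), and $h(s)|s|$ is bounded. Therefore
\[
E[h(s)fs]=-(1+o(1))h_{0}L/4,\qquad E[(w^{2}v)(s)f^{2}]=(1+o(1))w_{0}^{2}v_{0}/4+O(h_{0}^{2}).
\]
Since $h_{0}^{2}=o(w_{0}^{2}v_{0})$, the result follows.
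\end{proof}

Denote by $N_{O},N_{U},N_{j}$ the numbers of observations in the cells, and by $S_{O},S_{U},S_{j}$ the numbers of events. The next lemma is deterministic. Terms with $S_{i}=0$ are read as zero.

\begin{lemma}
\label{det}There is $c_{1}>0$ such that $W_{n}=0$ in each of the following cases.
\begin{enumerate}
\item[(i)] There are no events outside $O$.
\item[(ii)] We have $N_{O},N_{U}\geq n/5$, $|S_{O}/N_{O}-1/2|\leq1/10$, $S_{U}=0$ and $\sum_{i=0}^{I}S_{i}\leq c_{1}n$. Moreover, for some $j\geq1$ with $N_{j}\geq1$ and $(1+\gamma)t_{j}\leq\gamma t_{j-1}$, we have $S_{j}=\cdots=S_{I}=0$ and
\begin{equation}
\sum_{i<j}S_{i}\max(e^{-t_{i}},S_{i}/N_{i})^{\gamma}\leq c_{1}N_{j}e^{-(1+\gamma)t_{j}}.\label{dom}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\bb=(b_{0},-b_{1},-b_{2})^{T}$ and $\cL_{n}(\bb)=\cL_{O}(b_{0})+R(\bb)$, where $\cL_{O}$ is the contribution of $O$. Since $R\rightarrow0$ when $b_{1},b_{2}\rightarrow\infty$ with $b_{0}$ fixed, $\inf\cL_{n}\leq\inf\cL_{O}$. Thus $\limsup R\leq0$ along every minimizing sequence.

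It suffices to show that the fitted logits of all occupied cells other than $O$ tend to $-\infty$. Indeed, pass to a subsequence on which $b_{0}$ converges in $[-\infty,\infty]$. In the upper bound of (\ref{sand}), choose the constant null logit equal to $b_{0}$ if the limit is finite, and equal to $0$ otherwise. Every term then tends to zero.

In case (i), $R$ is a sum of positive terms $NF(t)$, and the claim follows.

In case (ii), the negative terms of $R$ total at most $c_{1}nG(\infty)$ in absolute value. If $|b_{0}|\geq1$, then $\cL_{O}(b_{0})\geq\inf\cL_{O}+cn$ by (\ref{d}). If $b_{0}-b_{2}L^{2}\geq0$, then $U$ contributes at least $cn$. For small $c_{1}$, a minimizing sequence therefore eventually has $|b_{0}|<1$ and $b_{2}>-1$. The fitted logit of each $A_{i}$ is then at most $2-b_{1}t_{i}$.

Put $z=\max(b_{1},1)$. Apply (\ref{cell}), using the first entry of the minimum if $b_{1}\geq1$ and the second otherwise. The cells $A_{i}$ with $i<j$ together contribute at least
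\[
-C\sum_{i<j}S_{i}\max(e^{-t_{i}},S_{i}/N_{i})^{\gamma}e^{-\gamma(z-1)t_{i}}\geq-Cc_{1}N_{j}e^{-(1+\gamma)zt_{j}},
\]
by (\ref{dom}) and the inequality $\gamma t_{i}\geq(1+\gamma)t_{j}$. The cell $A_{j}$ contributes $N_{j}F(b_{0}-b_{1}t_{j})\geq cN_{j}e^{-(1+\gamma)zt_{j}}$, and the remaining contributions are nonnegative. For small $c_{1}$ it follows that
\[
R(\bb)\geq N_{U}F(b_{0}-b_{2}L^{2})+\tfrac12N_{j}F(b_{0}-b_{1}t_{j}).
\]
Hence $b_{1}\rightarrow\infty$ and $b_{2}\rightarrow\infty$, which proves the claim.
\end{proof}

\begin{theorem}
\label{low}Let $\lambda>0$, $k\geq2$ and $0<\varepsilon<1$. There are $C_{\varepsilon},q_{\varepsilon}>0$, depending only on $\lambda$ and $\varepsilon$, such that for all $q<q_{\varepsilon}$ and all $n$,
\[
e_{n}(q)\geq(1-\varepsilon)\exp\{-C_{\varepsilon}nD(q)\}.
\]
For each $q$, one and the same model gives this bound for all sufficiently large $n$.
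\end{theorem}

\begin{proof}
Choose $L$ with $v(L+1)L^{2}/5=q$. By Lemma \ref{eff}, every model of the family has effect size at least $q$. Also $p^{1+\gamma}\asymp D(q)$. If $n\leq p^{-1/2}$, take $I=0$. Case (i) of Lemma \ref{det} then has probability at least $1-p^{1/2}$.

Let $n>p^{-1/2}$. For a large constant $B$, take
\[
I=1,\qquad t_{1}=2\log B,\qquad\mu_{1}=\max(B/n,B^{7}p^{1+\gamma}).
\]
The probability $\sigma$ that an observation is an event in $A_{1}$ or $U$ is at most $\mu_{1}B^{-2}+e^{-L^{2}}=o(1)$. Therefore
\[
\Pr(S_{1}=S_{U}=0)\geq e^{-2n\sigma}\geq\exp(-2/B-4B^{5}np^{1+\gamma}).
\]
Conditionally on $S_{1}=S_{U}=0$, the observations are still independent, and the probabilities of the other outcomes are multiplied by $1/(1-\sigma)$. By the inequalities of Chebyshev and Markov, with conditional probability at least $1-C/B-o(1)$,
\[
N_{O},N_{U},N_{0}\geq n/5,\quad|S_{O}/N_{O}-1/2|\leq1/10,\quad N_{1}\geq n\mu_{1}/2,\quad S_{0}\leq Bnp.
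\]
For $j=1$, the left side of (\ref{dom}) is then at most $5B^{2}np^{1+\gamma}$, and the right side is at least $c_{1}B^{3}np^{1+\gamma}/2$. Thus case (ii) applies if first $B$ and then $L$ are taken large enough. It remains to choose $B$ according to $\varepsilon$. The mass $\mu_{1}$ does not depend on $n$ when $n$ is large, which gives the last assertion.
\end{proof}

\subsection{One model for the whole range of sample sizes}

For $n$ of smaller order than $1/D(q)$, the model in Theorem \ref{low} depends on $n$. With an arbitrarily small loss in the exponent, a single model defeats the test at all these sample sizes. In that model the approximation (\ref{appr}) assigns asymptotically the same sample size to the robust test and the classical test.

\begin{theorem}
\label{one}Let $\lambda>0$ and $1<\kappa_{0}<1+\gamma$. There are models indexed by $L$, with two covariates and a number of support points independent of $L$, such that as $L\rightarrow\infty$:
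\begin{enumerate}
\item[(i)] $q_{\lambda}\rightarrow0$ and $q_{\lambda}/q_{0}\rightarrow1$, where $q_{0}$ is the effect size of the classical test;
\item[(ii)] the power of the classical test tends to one whenever $nq_{\lambda}/\log^{2}(1/q_{\lambda})\rightarrow\infty$;
\item[(iii)] the power of the test with tuning parameter $\lambda$ tends to zero, uniformly in $1\leq n\leq q_{\lambda}^{-\kappa_{0}}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Here constants may also depend on $\kappa_{0}$. Choose successively $\kappa$, $\theta$ and $I$ with
\[
\kappa_{0}<\kappa<1+\gamma,\qquad1-\frac{1}{\kappa}<\theta<\frac{\gamma}{1+\gamma},\qquad\kappa-(\kappa-1)\theta^{I}>\kappa_{0}.
\]
In the family of Section \ref{sec31}, take $t_{j}=\theta^{j}L$ and $\mu_{j}=\frac14e^{-\kappa(L-t_{j})}$. The probability that an observation is an event in $A_{j}$ is at most $\sigma_{j}=\mu_{j}e^{-t_{j}}$. By the choice of $\kappa$ and $\theta$, for $1\leq j\leq I$ each of the ratios
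\begin{equation}
\frac{\sigma_{j}}{\sigma_{j-1}},\qquad\frac{\sigma_{j-1}}{\mu_{j}},\qquad\frac{\mu_{j-1}e^{-(1+\gamma)t_{j-1}}}{\mu_{j}e^{-(1+\gamma)t_{j}}}\label{rat}
\end{equation}
is at most $e^{-cL}$. By (\ref{sand}) and the first ratio,
\[
q_{\lambda}\leq q_{0}\leq E\left[v(\bx^{T}\be)(\bx^{T}\be)^{2}\right]=(1+o(1))v(L+1)L^{2}/4.
\]
Lemma \ref{eff} now gives (i), and Lemma \ref{mle} gives (ii).

For (iii), note that $n\leq e^{\kappa_{0}L}$, so $n\sigma_{I}\leq e^{-cL}$. Let $j\geq0$ be the least index with $n\sigma_{j}\leq1/L$. With probability $1-O(1/L)$ there are no events in $U,A_{j},\ldots,A_{I}$. If $j=0$, case (i) of Lemma \ref{det} applies.

If $j\geq1$, then $n\sigma_{j-1}>1/L$, and the second ratio gives $n\mu_{i}\geq e^{cL}/L$ for all $i\leq j$. Hence, with probability $1-O(1/L)$, the conditions on $O$ and $U$ in case (ii) hold, and $N_{i}\geq n\mu_{i}/2$ and $S_{i}\leq Ln\sigma_{i}$ for $i\leq j$. In particular $\sum_{i}S_{i}=o(n)$. By the third ratio, the left side of (\ref{dom}) is at most
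\[
2L^{2}\sum_{i<j}n\mu_{i}e^{-(1+\gamma)t_{i}}=o\left(N_{j}e^{-(1+\gamma)t_{j}}\right).
\]
Finally $(1+\gamma)t_{j}\leq\gamma t_{j-1}$ by the choice of $\theta$. Thus $W_{n}=0$ with probability $1-O(1/L)$, uniformly in $n$.
\end{proof}

\subsection{One covariate and a finite estimate}

In the preceding examples the minimizing sequences diverge. The next result shows that the exponent $1+\gamma$ does not depend on how that case is handled, and that one covariate is enough to produce it.

\begin{theorem}
\label{three}Let $\lambda>0$ and $\varepsilon>0$. There are constants $c_{\varepsilon},C_{\varepsilon}>0$ such that the following holds for all sufficiently small $q$ and all $n$ with
\[
C_{\varepsilon}\,q^{-1}\log^{2}(1/q)\leq n\leq c_{\varepsilon}\,q^{-(1+\gamma)}.
\]
There is a model with one three-valued covariate and $q_{\lambda}\geq q$ in which, with probability at least $1-\varepsilon$, the classical Wald test rejects, the MDPDE exists, and $W_{n}\leq\varepsilon$.
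\end{theorem}

\begin{proof}
Choose $L$ with $pL^{2}/2=q$. Let $B$ be a large constant, $\zeta$ a small one, and $a=2\log B$. It suffices to treat $B/p\leq n\leq(\zeta/q)^{1+\gamma}$. Take $\be=(0,1)^{T}$, and let the covariate $x$ have values $-L,-a,L$ with masses $\mu_{-},\mu_{\ast},\mu_{+}$ determined by
\[
\mu_{\ast}=B/n,\qquad\mu_{-}(L-a)=\mu_{+}(L+a).
\]
The function $f=x+a$ is admissible in (\ref{var}) and vanishes at the middle point. Thus $q_{\lambda}=v(L)E[f^{2}]=(1+o(1))pL^{2}\geq q$.

With probability at least $1-C/B-o(1)$, all of the following hold: the classical test rejects (Lemma \ref{mle}); $N_{-},N_{+}\geq n/3$; the observed frequencies satisfy $\overline{p}_{-},1-\overline{p}_{+}\in[p/2,2p]$; and the middle cell has $1\leq N_{\ast}\leq2B$ observations and no events. We work on this event.

The fitted logits $t_{-}$ and $t_{+}$ are free parameters, and
\[
t_{\ast}=\omega t_{-}+(1-\omega)t_{+},\qquad\omega=\frac{L+a}{2L}>\frac12.
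\]
Let $\overline{t}=\mathrm{logit}(\overline{p}_{+})=L+O(1)$ and $\phi=N_{-}(F-\overline{p}_{-}G)$. Up to an additive constant, the criterion is
\[
\phi(t_{-})+N_{\ast}F(t_{\ast})+N_{+}d(\overline{t},t_{+}).
\]
This is negative when $t_{+}=\overline{t}$ and $t_{-}$ is sufficiently negative, by (\ref{ord}) and the inequality $(1+\gamma)\omega>\gamma$. Wherever it is negative, (\ref{cell}) gives
\begin{equation}
N_{\ast}F(t_{\ast})+N_{+}d(\overline{t},t_{+})\leq-\phi(t_{-})\leq Cnp\min(e^{t_{-}},p)^{\gamma}.\label{neg}
\end{equation}
We have $np^{1+\gamma}\leq(2\zeta/L^{2})^{1+\gamma}$, and $d(\overline{t},t)\geq ce^{-(1+\gamma)\max(t,0)}$ for $t\leq\overline{t}-2$. Hence (\ref{neg}) implies
\begin{equation}
e^{t_{\ast}}\leq C\zeta/L^{2},\qquad t_{+}\geq L-C.\label{loc}
\end{equation}
Along a minimizing sequence $\phi(t_{-})$ is eventually negative and bounded away from zero, while $\phi(-\infty)=0$ and $\phi(\infty)>0$. So $t_{-}$ is bounded, and by (\ref{loc}) so is $t_{+}$. The MDPDE therefore exists, and it suffices to bound $W_{n}(\bb)$ at an arbitrary minimizer.

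By (\ref{loc}), $\omega(t_{-}+L)\leq t_{\ast}+a+C\rightarrow-\infty$, so $e^{t_{-}}=o(p)$. The right side of (\ref{neg}) is then $o(np^{1+\gamma})$, and (\ref{d}) gives $t_{+}=\overline{t}+o(1)$. Let $j_{-},j_{\ast},j_{+}$ be the values of $Nh(t)$ in the three cells. We obtain $j_{+}\asymp np^{1+\gamma}$ and $j_{\ast}\asymp N_{\ast}F(t_{\ast})=o(j_{+})$. Stationarity in $t_{-}$ reads
\[
\omega N_{\ast}w(t_{\ast})\pi(t_{\ast})=N_{-}w(t_{-})\{\overline{p}_{-}-\pi(t_{-})\}.
\]
Since $\pi(t_{-})=o(\overline{p}_{-})$, it gives $j_{-}=o(j_{\ast})$.

Let $z$ be the affine function of $x$ with values $1/\omega,1,0$ at $-L,-a,L$, and let $\overline{z}=o(1)$ be its mean with weights $j_{-},j_{\ast},j_{+}$. Up to scale, $f=z-\overline{z}$ is the only function allowed in (\ref{var}). The fitted logit is $t_{+}-(t_{+}-t_{\ast})z$, and $\sum jf^{2}\leq j_{\ast}+4j_{-}\leq2j_{\ast}$. Keeping only the middle cell in the denominator,
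\[
W_{n}\leq\frac{4(t_{+}-t_{\ast})^{2}j_{\ast}^{2}}{N_{\ast}(w^{2}v)(t_{\ast})(1-\overline{z})^{2}}\leq8N_{\ast}v(t_{\ast})(t_{+}-t_{\ast})^{2}\leq CB\zeta+o(1),
\]
where the last step uses (\ref{loc}) and $t_{+}=L+O(1)$. Choose $B$ large and then $\zeta$ small.
\end{proof}

\section{Upper bounds for the sample size\label{sec4}}

The upper bounds hold for a wider class of losses. We call $w:\mathbb{R}\rightarrow(0,\infty)$ an \emph{admissible weight} if $\log w$ is Lipschitz and $\sup_{s}(1+s^{2})w(s)<\infty$. The density power divergence weights with $\lambda>0$ are admissible. For any admissible weight we define the bounded loss (\ref{loss}), the statistic and the effect size as in Section \ref{sec2}. Lemma \ref{wald} and inequality (\ref{d}) remain valid. Constants now depend on $w$.

\subsection{Fixed design\label{sec41}}

Here $\bx_{1},\ldots,\bx_{n}$ are arbitrary fixed vectors, $s_{i}=\bx_{i}^{T}\be$ and $\xi_{i}=Y_{i}-\pi(s_{i})$. The first lemma is a form of the central condition of van Erven et al.\ (2015), with a parameter that is allowed to grow with the true logit.

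\begin{lemma}
\label{mgf}Let $w$ be admissible. There is $c_{0}>0$ such that, for all $s,t$ and $0<\eta\leq c_{0}(1+|s|)$, a Bernoulli variable $Y$ with mean $\pi(s)$ satisfies
\[
\log E\exp\{\eta(Y-\pi(s))g(s,t)\}\leq\eta\,d(s,t)/16.
\]
\end{lemma}

\begin{proof}
The derivative of $u\mapsto\log Ee^{u(Y-\pi(s))}$ is $\pi(s+u)-\pi(s)$. With $u(y)=\eta g(s,y)$, the left side therefore equals $\eta\int_{s}^{t}w(y)\{\pi(s+u(y))-\pi(s)\}dy$. It suffices to prove that, for every $y$,
\begin{equation}
|\pi(s+u(y))-\pi(s)|\leq|\pi(y)-\pi(s)|/16.\label{pt}
\end{equation}
Admissibility is preserved by reflection, so we may take $s=-a\leq0$. Fix $a_{0}\geq1$ such that $e^{-3a/4}\leq\{\pi(-a/2)-\pi(-a)\}/16$ for all $a\geq a_{0}$.

If $a<a_{0}$ or $y\leq-a/2$, the decay of $w$ gives $|g(s,y)|\leq C\min(|y-s|,1)/(1+a)$. Then $|u(y)|\leq Cc_{0}\min(|y-s|,1)$, and (\ref{pt}) follows from (\ref{pi}) for small $c_{0}$. Otherwise $0<u(y)\leq c_{0}(1+a)G(\infty)\leq a/4$ for small $c_{0}$, and (\ref{pt}) follows from the choice of $a_{0}$.
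\end{proof}

The next lemma bounds the amount by which the criterion can be overfitted. A standard Vapnik--Chervonenkis (VC) argument would give a factor $\log n$, and for the likelihood this factor is unavoidable in general (Chardon et al., 2026). For admissible weights it can be reduced to $\log\log n$. The proof uses localized envelopes, as in Gin\'{e} and Koltchinskii (2006), and controls them with a barycentric spanner (Awerbuch and Kleinberg, 2008).

We shall use two standard results.
\begin{enumerate}
\item[(F1)] If a class of functions on a finite set has VC-subgraph index at most $V$ and envelope $\bs{e}$, its Euclidean covering number at radius $0<\epsilon<\Vert\bs{e}\Vert$ is at most $(C\Vert\bs{e}\Vert/\epsilon)^{2V}$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).
\item[(F2)] Let the $\xi_{i}$ be independent, centered and bounded by $1$. Let $\mathcal{G}$ be a subset of the Euclidean ball of radius $\rho$ about $\bs{0}$ that contains $\bs{0}$ and has covering numbers $\mathcal{N}(\epsilon)$. With probability at least $1-2e^{-z}$,
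\[
\sup_{\bs{g}\in\mathcal{G}}\sum_{i}\xi_{i}g_{i}\leq C\int_{0}^{\rho}\sqrt{\log\mathcal{N}(\epsilon)}\,d\epsilon+C\rho\sqrt{z}
\]
(Dudley's inequality; Vershynin, 2018, Theorem 8.1.6).
\end{enumerate}

\begin{lemma}
\label{dev}Let $w$ be admissible, $n\geq3$ and $z>0$. With probability at least $1-e^{-z}$,
\[
\Gamma:=\sup_{\bb}\sum_{i=1}^{n}\left\{\xi_{i}\,g(s_{i},\bx_{i}^{T}\bb)-\tfrac12d(s_{i},\bx_{i}^{T}\bb)\right\}\leq C\{k\log(2k)\log\log n+z\}.
\]
\end{lemma}

\begin{proof}
Divide the observations into the groups
\[
\mathcal{I}_{a}=\{i:a\leq1+\min(|s_{i}|,\log n)<2a\},\qquad a=1,2,4,\ldots
\]
At most $C\log\log n$ of them are nonempty. Let $\Gamma_{a}$ be defined like $\Gamma$, with the sum restricted to $\mathcal{I}_{a}$. The $\Gamma_{a}$ are independent and nonnegative, and $\Gamma\leq\sum_{a}\Gamma_{a}$.

Fix a group. Until the last step, sums and vectors are indexed by $\mathcal{I}_{a}$. Write $g_{i}(\bb)=g(s_{i},\bx_{i}^{T}\bb)$ and $d_{i}(\bb)=d(s_{i},\bx_{i}^{T}\bb)$. For $T\geq1$ put
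\[
\mathcal{B}_{T}=\Big\{\bb:\sum_{i}d_{i}(\bb)\leq T\Big\},\qquad\mathcal{G}_{T}=\{\bs{g}(\bb):\bb\in\mathcal{B}_{T}\},\qquad e_{i}=\sup_{\bb\in\mathcal{B}_{T}}|g_{i}(\bb)|.
\]

\emph{Step 1: the envelope.} We claim that
\begin{equation}
\Vert\bs{e}\Vert^{2}\leq k^{2}T\exp(Ca).\label{env}
\end{equation}
If $2a>1+\log n$, this follows from $\Vert\bs{e}\Vert^{2}\leq nG(\infty)^{2}$. Otherwise $|s_{i}|\leq2a$ throughout the group, so $h(s_{i})\geq\exp(-Ca)$. By (\ref{d}),
\begin{equation}
\sum_{i}\tau(\bx_{i}^{T}(\bb-\be))\leq T\exp(Ca),\qquad\bb\in\mathcal{B}_{T}.\label{tr}
\end{equation}
For each $i$ choose $\bb^{(i)}\in\mathcal{B}_{T}$ with $|g_{i}(\bb^{(i)})|\geq e_{i}/2$. Among the finitely many vectors $\bb^{(i)}-\be$, choose a basis $\bs{u}_{1},\ldots,\bs{u}_{m}$ of their span with the largest volume. Here $m\leq k+1$. By Cramer's rule, every $\bb^{(i)}-\be$ is a combination of the $\bs{u}_{l}$ with coefficients in $[-1,1]$. Since $g(s,t)^{2}\leq C\tau(t-s)$ and $\sqrt{\tau}$ is subadditive,
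\[
e_{i}^{2}\leq C\tau(\bx_{i}^{T}(\bb^{(i)}-\be))\leq Cm\sum_{l=1}^{m}\tau(\bx_{i}^{T}\bs{u}_{l}).
\]
Summing over $i$ and applying (\ref{tr}) to each $\be+\bs{u}_{l}$ proves (\ref{env}).

\emph{Step 2: the localized supremum.} As $G$ is increasing, an inequality $y<g_{i}(\bb)$ is either trivial or a linear inequality in $\bb$. Hence $\mathcal{G}_{T}$ has VC-subgraph index at most $k+3$. By (F1) and (\ref{env}), its covering numbers, with centers in $\mathcal{G}_{T}$, satisfy
\[
\log\mathcal{N}(\epsilon)\leq Ck\{a+\log(kT/\epsilon)\},\qquad0<\epsilon\leq1.
\]
Let $T\geq T_{0}:=C_{0}k\log(2k)$ with $C_{0}$ large, and take a net of radius $1/a$. By Lemma \ref{mgf} with $\eta=c_{0}a$, each point of the net has $\Pr(\sum_{i}\xi_{i}g_{i}>T/8)\leq\exp(-c_{0}aT/16)$. The logarithm of the size of the net is at most $Cka\log(2kT)\leq c_{0}aT/32$. So the maximum over the net exceeds $T/8$ with probability at most $\exp(-cT)$.

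Apply (F2), with $z=T$, to the differences of elements of $\mathcal{G}_{T}$ having norm at most $1/a$. Their covering numbers are at most $\mathcal{N}(\epsilon/4)^{2}$. With probability at least $1-2\exp(-T)$, the supremum over these differences is at most $C\sqrt{k\log(2kT)}+C\sqrt{T}\leq T/8$. Consequently
\[
\Pr\Big(\sup_{\bb\in\mathcal{B}_{T}}\sum_{i}\xi_{i}g_{i}(\bb)>T/4\Big)\leq3\exp(-cT),\qquad T\geq T_{0}.
\]

\emph{Step 3: summation.} Apply the last bound to $T,2T,4T,\ldots$. Outside the exceptional events, a vector with $2^{l-1}T<\sum_{i}d_{i}(\bb)\leq2^{l}T$, $l\geq1$, satisfies $\sum_{i}\xi_{i}g_{i}(\bb)\leq\frac12\sum_{i}d_{i}(\bb)$. Hence $\Pr(\Gamma_{a}>T/4)\leq C\exp(-cT)$ for $T\geq T_{0}$, and $E\exp(c\Gamma_{a})\leq\exp(CT_{0})$ for a smaller $c$. Multiplying over the groups and applying Markov's inequality completes the proof.
\end{proof}

\begin{theorem}
\label{fix}Let $w$ be admissible. For any fixed design with $n\geq3$, any true parameter and any linear hypothesis (\ref{lin}), put
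\[
R_{n}=\inf_{\bb^{0}\in\Theta_{0}}\sum_{i=1}^{n}h(s_{i})\,\tau(s_{i}-\bx_{i}^{T}\bb^{0}).
\]
For every $z>0$, with probability at least $1-e^{-z}$,
\[
W_{n}\geq cR_{n}-C\{k\log(2k)\log\log n+z\},
\]
where $c$ and $C$ depend only on $w$.
\end{theorem}

\begin{proof}
For all real $s,t,y$ we have
\begin{equation}
h(s)\tau(s-y)\leq C\{h(t)(t-y)^{2}+d(s,t)\}.\label{tri}
\end{equation}
If $|t-s|>1$, this follows directly from (\ref{d}). Otherwise it follows from (\ref{d}), $h(s)\leq Ch(t)$ and $(s-y)^{2}\leq2(t-y)^{2}+2(t-s)^{2}$.

Far enough along a minimizing sequence, $\cL_{n}(\bb)\leq\cL_{n}(\be)+1$. This means $\sum_{i}\{d_{i}(\bb)-\xi_{i}g_{i}(\bb)\}\leq1$, and so $\sum_{i}d_{i}(\bb)\leq2\Gamma+2$. Sum (\ref{tri}) with $s=s_{i}$, $t=\bx_{i}^{T}\bb$ and $y=\bx_{i}^{T}\bb^{0}$, and minimize over $\bb^{0}\in\Theta_{0}$. By (\ref{sand}), $R_{n}\leq C\{W_{n}(\bb)+\Gamma+1\}$. Now apply Lemma \ref{dev}.
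\end{proof}

\subsection{Random design}

We return to the hypothesis (\ref{glob}) and bound $R_{n}$ in terms of the effect size. Put
\[
p_{q}=\frac{q}{64\log^{2}(1/q)},\qquad D_{w}(q)=p_{q}\min_{|s|\leq\log(1/p_{q})}w(s).
\]
For the density power divergence weights, $D_{w}(q)\asymp D(q)$ by (\ref{ord}).

\begin{theorem}
\label{up}Let $w$ be admissible. There are constants $c,C>0$, depending on $w$, $k$ and $\alpha$, such that for all sufficiently small $q$, all $n\geq3$ and $0<\delta\leq1/2$,
\[
e_{n}(q)\leq C(\log n)^{C}\exp\{-cnD_{w}(q)\},\qquad\overline{n}(q,\delta)\leq C\,\frac{\log(1/\delta)+\log\log(1/q)}{D_{w}(q)}.
\]
\end{theorem}

\begin{proof}
Consider a model with effect size at least $q$. Write $s=\bx^{T}\be$ and $l=\log(1/q)$. For real $y$, let $y'$ be the nearest point of $[-2l,2l]$. If $|s|\leq2l$, then $(s-y')^{2}\leq16l^{2}\tau(s-y)$. If $|s|>2l$, then $v(s)(s-y')^{2}\leq4s^{2}e^{-|s|}\leq q/2$ for small $q$. The upper bound in (\ref{sand}) thus gives
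\[
q\leq E[v(s)(s-y')^{2}]\leq16l^{2}E[v(s)\tau(s-y)]+q/2,
\]
so that $E[v(s)\tau(s-y)]\geq2p_{q}$. The region $|s|>\log(1/p_{q})$ contributes at most $p_{q}$ to this expectation. Therefore
\begin{equation}
E[h(s)\tau(s-y)]\geq D_{w}(q)\qquad\text{for every }y.\label{pop}
\end{equation}

The left side of (\ref{pop}) is the sum of $E[h(s)\tau((y-s)_{+})]$ and $E[h(s)\tau((s-y)_{+})]$. As $y$ grows, the first term increases continuously from $0$ to $E[h(s)]$, and the second decreases continuously from $E[h(s)]$ to $0$. At some $y^{\ast}$ they are equal, and hence both are at least $D_{w}(q)/2$. The summands are bounded and nonnegative. By Chernoff's bound, both sample sums at $y^{\ast}$ are at least $nD_{w}(q)/4$, except with probability $2\exp\{-cnD_{w}(q)\}$. Using the first sum for $y\geq y^{\ast}$ and the second for $y\leq y^{\ast}$, we obtain $R_{n}\geq nD_{w}(q)/4$ by monotonicity.

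On this event apply Theorem \ref{fix}, conditionally on the covariates, with $z=c'nD_{w}(q)-C'(1+\log\log n)$. For suitable $c'$ and $C'$, the lower bound for $W_{n}$ exceeds the critical value. This proves the first assertion, which is trivial if $z\leq0$. For the second, put $u=nD_{w}(q)\geq1$. Since $\log(1/D_{w}(q))\leq Cl$, we have $\log n\leq Cul$, and so $e_{n}(q)\leq Cl^{C}e^{-cu/2}$.
\end{proof}

Combining the two directions gives the main result.

\begin{theorem}
\label{main}Fix $\lambda>0$, $k\geq2$ and $\alpha\in(0,1)$, and consider the Wald-type test of (\ref{glob}) as in Definition \ref{def}. There are constants $c,C>0$, depending on $\lambda$, $k$ and $\alpha$, such that the following hold for all sufficiently small $q$.
\begin{enumerate}
\item[(i)] For $0<\delta\leq1/2$,
\[
c\,\frac{\log(1/\delta)}{D(q)}\leq\overline{n}(q,\delta)\leq C\,\frac{\log(1/\delta)+\log\log(1/q)}{D(q)}.
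\]
The two bounds have the same order when $\delta\leq1/\log(1/q)$.
\item[(ii)] The infimum of the error exponent $\liminf_{n}\{-n^{-1}\log\Pr(\text{accept }H_{0})\}$, over the models with at most $k$ covariates and $q_{\lambda}\geq q$, lies between $cD(q)$ and $CD(q)$.
\end{enumerate}
For $k=1$ and fixed $\delta\leq1/2$, we have $\overline{n}(q,\delta)=q^{-(1+\gamma)+o(1)}$ as $q\rightarrow0$.
\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from Theorem \ref{low} with $\varepsilon=1/4$ and Theorem \ref{up}. The last assertion follows from Theorem \ref{three} with small $\varepsilon$ and Theorem \ref{up}.
\end{proof}

By comparison, the approximation (\ref{appr}) corresponds to the error exponent $q_{\lambda}/8$. The polynomial discrepancy is caused by the exponential decay of the density power divergence weight, and a bounded loss can avoid it.

\begin{corollary}
\label{cor}For the bounded loss (\ref{loss}) with $w(s)=1/(1+s^{2})$, fixed $k$ and $\alpha$, small $q$ and $\delta\leq1/2$,
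\[
\overline{n}(q,\delta)\leq C\,q^{-1}\log^{4}(1/q)\{\log(1/\delta)+\log\log(1/q)\}.
\]
\end{corollary}

\begin{proof}
The weight is admissible and $D_{w}(q)\asymp q/\log^{4}(1/q)$. Apply Theorem \ref{up}.
\end{proof}

\begin{remark}
Theorem \ref{fix} covers every linear hypothesis, but no guarantee in terms of the effect size alone can do so. Consider $H_{0}:\beta_{1}=0$ with $k=2$ and $\be=(0,1,1)^{T}$. Put mass $B^{-2}$ at $(B,-B)$, and divide the rest equally between $(0,0)$ and $(1,1)$. The model is saturated, so for every $\lambda$ the three fitted logits are asymptotically independent. A cell with mass $\mu$ and logit $s$ has asymptotic variance $1/(\mu v(s))$. It follows that the asymptotic variance for $\beta_{1}$ stays bounded as $B\rightarrow\infty$, and $q_{\lambda}$ stays bounded away from zero. The null parameter $(0,0,2)^{T}$, however, gives the same response probabilities except at $(B,-B)$. Every test of level $\alpha$ thus has power at most $\alpha+n/B^{2}$.
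\end{remark}

\section{Concluding Remarks\label{sec5}}

For testing that all slopes vanish, a sample size rule for the density power divergence test that uses only the effect size $q$, and is valid for all covariate distributions, must grow like $q^{-1-\min(\lambda,1)}$ up to logarithms. This growth is also sufficient. With at least two covariates the power of the logarithm is determined as well. Whether the remaining factor $\log\log(1/q)$ is needed at a fixed target power is left open.

These are worst-case statements for fixed $\lambda>0$. They are compatible with the consistency of the test in each fixed model, and the unfavorable models all contain rare events. When such events are expected, the quantity $R_{n}$ of Theorem \ref{fix} gives a valid, though possibly conservative, order of magnitude for planning. Corollary \ref{cor} gives a quantitative reason to prefer slowly decreasing weights, which Croux and Haesbroeck (2003) recommended in order to secure the existence of the estimator.

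\end{document}
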